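# Tight Ratios for Non-monotone DR-Submodular Function Maximization over a Sub-box

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of a non-negative DR-submodular function over a box that is smaller than its domain. If the box is the whole domain, the optimal approximation ratio is $1/2$. If the domain is the whole non-negative integer lattice, the problem is trivial. We determine the optimal ratio in between. Suppose that each coordinate is restricted to lie between a $p$-fraction and a $q$-fraction of its range. The optimal ratio is $1-\frac{q-p}{2}$ if and only if the center $\frac{p+q}{2}$ lies in $[c_0,1-c_0]$, where $c_0\approx0.2847$. For all other boxes it is strictly smaller, and we give it explicitly. Our algorithm comes within $\epsilon$ of this ratio with $O(\epsilon^{-4}n\log D)$ oracle calls, where $n$ is the dimension and $D$ bounds the side length of the box. Any better ratio requires exponentially many calls.

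## 1 Introduction

Submodular set functions model diminishing returns when each item is either selected or not. When we also choose how much of each item to use, the corresponding notion is DR-submodularity. A function $f$ on a box in $\mathbb Z_+^E$ is *DR-submodular* if
$$f(\mathbf x+\chi_e)-f(\mathbf x)\ge f(\mathbf y+\chi_e)-f(\mathbf y)$$
whenever $\mathbf x\le\mathbf y$ and all four points lie in the box. Here $\chi_e$ is the unit vector of $e\in E$.

Soma and Yoshida (2017) gave a fast $\frac1{2+\epsilon}$-approximation algorithm for maximizing a non-negative DR-submodular function subject to $\mathbf 0\le\mathbf x\le\mathbf B$. They state the problem for functions $f:\mathbb Z_+^E\to\mathbb R_+$, but their analysis uses non-negativity only inside the feasible box.

The difference between these assumptions is large. Under the weaker one, $1/2$ is optimal (Feige, Mirrokni, and Vondrák 2011). Under the stronger one, $f$ is monotone, because a negative marginal gain would persist along a ray and make $f$ negative. Then $\mathbf B$ is an optimal solution.

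This raises a quantitative question: *how much is a bounded amount of non-negativity outside the feasible box worth?* Such room exists whenever an objective is meaningful for larger allocations than we can afford. For example, the revenue objective in the experiments of Soma and Yoshida evaluates the multilinear extension of a cut function, which is non-negative on $[0,1]^E$. Their budget confines its argument to a smaller box $[0,q]^E$.

### Our contributions

Fix $0\le p<q\le1$. We are given an evaluation oracle for a non-negative DR-submodular function $f$ on $\{\mathbf x\in\mathbb Z^E:\mathbf 0\le\mathbf x\le\mathbf U\}$, and integer vectors with $p\mathbf U\le\mathbf A\le\mathbf B\le q\mathbf U$. The problem is
$$\text{maximize } f(\mathbf x)\quad\text{subject to }\mathbf A\le\mathbf x\le\mathbf B.\tag{1}$$

Let $w=q-p$ be the *width* and $c=(p+q)/2$ the *center*. For $c\le1/2$, define
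$$\rho(p,q)=1-\max_{0<\mu\le1/2}L(\mu),\qquad L(\mu)=w(1-\mu)\,\frac{1-s^{\mu/(1-\mu)}}{1-s},\quad s=p+\mu w.\tag{2}$$
The maximum exists because $L$ is positive, continuous, and tends to $0$ as $\mu\to0$. For $c>1/2$, define $\rho(p,q)=\rho(1-q,1-p)$. The reflection $\mathbf x\mapsto\mathbf U-\mathbf x$ preserves DR-submodularity, so we assume $c\le1/2$ in all proofs.

We show that $\rho(p,q)$ is the approximation threshold of (1).

- There is a randomized $(\rho(p,q)-\epsilon)$-approximation algorithm with $O(\epsilon^{-4}n\log D)$ oracle calls, where $n=|E|$ and $D=2+\|\mathbf B-\mathbf A\|_\infty$ (Theorem 8).
- For rational $p$ and $q$, the ratio $\rho(p,q)+\epsilon$ requires $e^{\Omega(n)}$ calls, even if infeasible points may be queried (Theorem 10).
- We have $\rho(p,q)=1-w/2$ exactly when $c_0\le c\le1-c_0$, where $c_0\approx0.2847$ is the root in $(0,1)$ of $2c\ln(1/c)=1-c$ (Corollary 11).

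Thus the position of the box is irrelevant until it gets close to the bottom or top corner of the domain.

The best ratio that we can derive from earlier work is $1/(1+w)$; see Section 3.1. Table 1 compares the two.

| $[p,q]$ | $[0,1]$ | $[0,\frac23]$ | $[0,\frac12]$ | $[0,\frac13]$ | $[\frac13,\frac23]$ | $[0,\frac1{10}]$ |
|---|---|---|---|---|---|---|
| $1/(1+w)$ | $1/2$ | $3/5$ | $2/3$ | $3/4$ | $3/4$ | $0.9091$ |
| $\rho(p,q)$ | $1/2$ | $2/3$ | $0.7495$ | $0.8293$ | $5/6$ | $0.9436$ |

*Table 1: Approximation ratios (decimals are rounded).*

### Going beyond the double greedy algorithm

The double greedy algorithm does not attain $\rho$. Take $f(\mathbf x)=3\cdot[\mathbf x\ne\mathbf 0]-x_1$ on $\{0,1,2,3\}^2$, with feasible box $\{0,1\}^2$. Double greedy sets $x_1=1$ with probability $2/3$, so its ratio is $7/9<\rho(0,1/3)$.

Room outside the box limits the total positive marginal gain at $\mathbf A$ and the total negative marginal gain at $\mathbf B$. To use both limits, we maintain an estimate $z_i$ of whether element $i$ belongs to an optimal solution. We grow a fractional solution in which both the speed and the starting time of $i$ depend on $z_i$. Starting late is charged to the first limit, and growing is charged to the second.

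The starting times are chosen so that every element stays within its share of the first limit. The analysis then reduces to an inequality in one variable. This algorithm is optimal near the corners. For central boxes, we mix it with its mirror image and with double greedy.

**Notations.** We write $f(\chi_e\mid\mathbf x)=f(\mathbf x+\chi_e)-f(\mathbf x)$, and $h(i\mid S)=h(S+i)-h(S)$ for a set function $h$. We let $r_+=\max\{r,0\}$ and $a(S)=\sum_{i\in S}a_i$. The indicator of a statement $P$ is $[P]$. By $R\sim x$ we mean that $R$ contains each $i$ independently with probability $x_i$. The multilinear extension of $h$ is $H(x)=\mathbf E_{R\sim x}h(R)$. We assume exact real arithmetic.

## 2 Related work

The double greedy algorithm is due to Buchbinder et al. (2015). It was extended to the integer lattice by Soma and Yoshida (2017) and to continuous boxes by Niazadeh, Roughgarden, and Wang (2020). Ene and Nguyen (2016) gave the reduction to set functions that we use.

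The closest work is that of Mualem and Feldman (2022). They study set functions satisfying $h(T)\ge\gamma h(S)$ for $S\subseteq T$, and prove hardness $1/(2-\gamma)$ for unconstrained maximization. The weighted analysis of double greedy (Qi 2022; Buchbinder and Feldman 2024) matches this bound. For $p=0$, our problem has $\gamma\ge1-q$, which gives $1/(1+q)$. Our results show that room outside the box is worth more than the partial monotonicity that it implies.

For down-closed convex constraints, Aggarwal and Lu (2026) give ratios that depend on how far the feasible set extends along the diagonal. Chen et al. (2027) characterize the worst-case threshold by a variational formula. These guarantees are at most $1/2$.

We borrow several techniques. Our trajectories are those of measured continuous greedy (Feldman, Naor, and Schwartz 2011) with a fixed direction. Holding back some elements of such a process was used by Buchbinder and Feldman (2019). Bounding the loss by a linear term and removing it by online gradient ascent (Zinkevich 2003) follows Pedramfar and Aggarwal (2024).

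Our lower bound uses the hidden partition method (Feige, Mirrokni, and Vondrák 2011; Vondrák 2013). Its two parts have unequal sizes and satisfy the first-order balance condition that also appears in Chen et al. (2027). For equal parts, the underlying function is essentially that of Mualem and Feldman.

## 3 Algorithms

We first pass to set functions and record what double greedy gives. We then analyze the algorithm with delayed starts. Finally, we combine the two.

### 3.1 Reduction and the double greedy algorithm

Following Ene and Nguyen, split each $\mathbf B(e)-\mathbf A(e)$ into pieces $1,2,\dots,2^{k-1}$ and a remainder smaller than $2^k$, which is omitted if it is zero. The subset sums of the pieces are exactly $0,\dots,\mathbf B(e)-\mathbf A(e)$.

Let $N$ be the set of all pieces, so that $m=|N|=O(n\log D)$. Let $h(S)$ be the value of $f$ at $\mathbf A$ plus the pieces in $S$. Then $h$ is non-negative and submodular, and its maximum is the optimal value $\mathrm{OPT}$ of (1).

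For any submodular $h:2^N\to\mathbb R$, define
$$a_i=h(i\mid\emptyset)_+,\qquad b_i=(-h(i\mid N-i))_+.$$
Then $-b_i\le h(i\mid S)\le a_i$ for all $S$. The next lemma is our only use of the domain outside the box.

**Lemma 1.** *We have $p\,a(N)\le w\,h(\emptyset)$ and $(1-q)\,b(N)\le w\,h(N)$.*

*Proof.* Let $g_e=f(\chi_e\mid\mathbf A)_+$ if $\mathbf A(e)<\mathbf B(e)$, and $g_e=0$ otherwise. By DR-submodularity, $a(N)\le\sum_e(\mathbf B(e)-\mathbf A(e))g_e$.

Starting from $\mathbf A$, lower each coordinate with $g_e>0$ to zero, one unit at a time. Each step in coordinate $e$ loses at least $g_e$. The final value is non-negative, so $h(\emptyset)\ge\sum_e\mathbf A(e)g_e$.

The first claim follows because $p(\mathbf B(e)-\mathbf A(e))\le pw\mathbf U(e)\le w\mathbf A(e)$. The second follows by reflection. ∎

We call a tuple of reals $(\alpha,\alpha',\beta,\beta')$ *achievable* if, for every $\epsilon\in(0,1)$, there is a randomized algorithm with $O(m/\epsilon^2)$ oracle calls and arithmetic operations whose output $S$ satisfies
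$$h(O)-\mathbf Eh(S)\le\alpha\bigl(h(O)-h(\emptyset)\bigr)+\beta\bigl(h(O)-h(N)\bigr)+(\alpha'+\epsilon)a(N)+(\beta'+\epsilon)b(N)\tag{3}$$
for every submodular $h$ and every $O\subseteq N$.

The achievable tuples form a convex set, since we may choose between algorithms at random. Replacing $h(S)$ by $h(N\setminus S)$ shows that this set is closed under *mirroring*, $(\alpha,\alpha',\beta,\beta')\mapsto(\beta,\beta',\alpha,\alpha')$.

Our goal is an achievable tuple with
$$\alpha,\beta\ge0,\qquad\alpha'=\alpha p/w,\qquad\beta'=\beta(1-q)/w.\tag{4}$$
By Lemma 1, such a tuple gives the ratio $1-\alpha-\beta$, up to the error term.

The following lemma is the known weighted analysis of double greedy.

**Lemma 2.** *For $s\in[0,1]$, the tuple $(s^2,0,(1-s)^2,0)$ is achievable.*

*Proof.* Start with $X=\emptyset$ and $Y=N$. For each $i$ in turn, let $g=h(i\mid X)_+$ and $g'=(-h(i\mid Y-i))_+$. Add $i$ to $X$ with probability $g/(g+g')$, and otherwise remove it from $Y$. If $g=g'=0$, all marginal gains of $i$ between $X$ and $Y$ vanish, and we choose arbitrarily.

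In the other steps, the expected increases of $h(X)$ and $h(Y)$ are $g^2/(g+g')$ and $g'^2/(g+g')$. By submodularity, the expected decrease of $h((O\cup X)\cap Y)$ is at most $gg'/(g+g')$. Using $2s(1-s)gg'\le s^2g^2+(1-s)^2g'^2$ and summing over all steps,
$$2s(1-s)\bigl(h(O)-\mathbf Eh(S)\bigr)\le s^2\bigl(\mathbf Eh(S)-h(\emptyset)\bigr)+(1-s)^2\bigl(\mathbf Eh(S)-h(N)\bigr).$$
This rearranges to (3) with $\epsilon=0$. ∎

We have $\mathrm{OPT}\le h(\emptyset)+a(N)$ and $\mathrm{OPT}\le h(N)+b(N)$. Hence Lemma 1 gives $h(\emptyset)\ge\frac pq\mathrm{OPT}$ and $h(N)\ge\frac{1-q}{1-p}\mathrm{OPT}$. Lemma 2 with $s=q/(1+w)$ now yields the baseline ratio $1/(1+w)$.

### 3.2 Algorithm with delayed starts

Fix $0\le\alpha<1$ and $\alpha'\ge0$, not both zero, and a possibly negative $\beta<1-\alpha$. Time $t$ runs over $[\alpha,1]$. For $z\in[0,1]$, define the *starting time*
$$\tau(z)=\min\{1,\alpha+\alpha'/z\},\qquad\tau(0)=1.$$
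Define also
$$W(z)=\int_{\tau(z)}^1\Bigl(1-\bigl(\tau(z)/t\bigr)^z\Bigr)dt,\qquad\xi(z)=\frac{(\beta-W(z))_+}{1-\alpha-W(z)},\qquad\sigma(z)=(W(z)-\beta)_+.$$
Note that $0\le W(z)<1-\alpha$ and $0\le\xi(z)<1$.

An element with estimate $z$ follows the trajectory
$$x_z(t)=\begin{cases}\xi(z)&\text{if }t\le\tau(z),\\1-(1-\xi(z))\,(\tau(z)/t)^z&\text{if }t>\tau(z).\end{cases}$$
The offset $\xi(z)$ is chosen so that
$$\int_\alpha^1x_z(t)\,dt=W(z)+\xi(z)\bigl(1-\alpha-W(z)\bigr)=\beta+\sigma(z).\tag{5}$$

For $\mathbf z\in[0,1]^N$, write $x(t)=(x_{z_i}(t))_{i\in N}$ and $\tau_i=\tau(z_i)$, and define $\xi_i$ and $\sigma_i$ in the same way.

> **Algorithm 1** (Delayed starts)
>
> 1. Set $K=2+|\beta|$, $J=\lceil K^2/\epsilon^2\rceil$, and $\mathbf z=\mathbf 0$. Compute all $a_i$ and $b_i$.
> 2. For $j=1,\dots,J$:
>    - Draw $S_j\sim x(1)$.
>    - Draw $t$ uniformly from $[\alpha,1]$, and then $R\sim x(t)$.
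>    - For each $i$, set $\hat V_i=(1-\alpha)[t>\tau_i]\,h(i\mid R)+(\tau_i-\alpha)a_i-\sigma_ib_i$.
>    - For each $i$ with $a_i+b_i>0$, add $\hat V_i/\bigl(K(a_i+b_i)\sqrt J\bigr)$ to $z_i$ and clip the result to $[0,1]$.
> 3. Return $S_j$ for a uniformly random $j$.

Let $V_i$ be the expectation of $\hat V_i$ given $\mathbf z$, and let $o_i=[i\in O]$. The following is the main step of the analysis.

**Lemma 3.** *Suppose that*
$$\alpha\beta\le(1-\alpha)\beta'\qquad\text{and}\qquad(1-z)(W(z)-\beta)\le\beta'\ \text{ for all }z\in[0,1].\tag{6}$$
*Then, for every $\mathbf z$ and $O$,*
$$h(O)-H(x(1))\le\alpha\bigl(h(O)-h(\emptyset)\bigr)+\beta\bigl(h(O)-h(N)\bigr)+\alpha'a(N)+\beta'b(N)+\sum_i(o_i-z_i)V_i.$$

*Proof.* Let $R_t\sim x(t)$, and put
$$g_i(t)=\mathbf Eh(i\mid R_t)=(1-x_i(t))\,\partial_iH(x(t)),\qquad G_i=\int_{\tau_i}^1g_i(t)\,dt.$$
For $t>\tau_i$ we have $t\,x_i'(t)=z_i(1-x_i(t))$. Integrating the derivative of $tH(x(t))$ therefore gives
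$$H(x(1))=\alpha H(\xi)+\int_\alpha^1H(x(t))\,dt+\sum_iz_iG_i.$$

By submodularity, $H(\xi)\ge h(\emptyset)-\sum_i\xi_ib_i$ and $H(x(t))\ge\mathbf Eh(O\cup R_t)-\sum_io_ig_i(t)$. Using $g_i(t)\le a_i$ for $t\le\tau_i$, we obtain
$$H(x(1))\ge\alpha h(\emptyset)+\int_\alpha^1\mathbf Eh(O\cup R_t)\,dt-\sum_i\Bigl((o_i-z_i)G_i+o_i(\tau_i-\alpha)a_i+\alpha\xi_ib_i\Bigr).\tag{7}$$

To bound the integral, identify $N$ with $\{1,\dots,m\}$ and let $d_i=-h(i\mid O\cup\{1,\dots,i-1\})$. Then $\sum_id_i=h(O)-h(N)$ and $d_i\le(1-o_i)b_i$. Submodularity gives $h(O\cup R)\ge h(O)-\sum_{i\in R}d_i$ for every $R$. By (5) and $\sigma_i\ge0$,
$$\begin{aligned}\int_\alpha^1\mathbf Eh(O\cup R_t)\,dt&\ge(1-\alpha)h(O)-\sum_i(\beta+\sigma_i)d_i\\&\ge(1-\alpha)h(O)-\beta\bigl(h(O)-h(N)\bigr)-\sum_i(1-o_i)\sigma_ib_i.\end{aligned}$$

Substitute this into (7). It follows that $h(O)-H(x(1))$ is at most $\alpha(h(O)-h(\emptyset))+\beta(h(O)-h(N))$ plus the sum over $i$ of
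$$(o_i-z_i)G_i+o_i(\tau_i-\alpha)a_i+\bigl(\alpha\xi_i+(1-o_i)\sigma_i\bigr)b_i.$$
Since $V_i=G_i+(\tau_i-\alpha)a_i-\sigma_ib_i$, this summand equals
$$(o_i-z_i)V_i+z_i(\tau_i-\alpha)a_i+\bigl(\alpha\xi_i+(1-z_i)\sigma_i\bigr)b_i.$$

The coefficient of $a_i$ is at most $\alpha'$ by the definition of $\tau$. For the coefficient of $b_i$, there are two cases.

- If $W(z_i)\ge\beta$, then $\xi_i=0$, and the coefficient is $(1-z_i)(W(z_i)-\beta)\le\beta'$.
- If $W(z_i)<\beta$, then $\sigma_i=0$ and $\xi_i\le\beta/(1-\alpha)$. The coefficient is at most $\alpha\beta/(1-\alpha)\le\beta'$. ∎

**Theorem 4.** *If (6) holds, then Algorithm 1 achieves $(\alpha,\alpha',\beta,\beta')$.*

*Proof.* Let $M_i=K(a_i+b_i)$, so that $|\hat V_i|\le M_i$. Suppose that $M_i>0$, and let $\lambda_i=1/(M_i\sqrt J)$. An update from $z_i$ to $z_i'$ satisfies
$$(o_i-z_i')^2\le(o_i-z_i)^2-2\lambda_i(o_i-z_i)\hat V_i+\lambda_i^2M_i^2.$$
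Summing over the iterations shows that the average of $(o_i-z_i)\hat V_i$ is at most $M_i/\sqrt J\le\epsilon(a_i+b_i)$. This also holds when $M_i=0$.

Taking expectations and averaging Lemma 3 over the iterations gives (3). Each iteration uses $O(m)$ oracle calls and operations. ∎

We now choose the parameters so that the second condition in (6) is tight at a prescribed point $z=\mu$.

**Lemma 5.** *Let $\mu,s\in(0,1)$ and $\eta\in[0,1]$. Put $\delta=s^{\mu/(1-\mu)}$ and $u=s\delta$, and define*
$$\begin{aligned}\alpha&=(1-\eta)u,&\beta&=1-\alpha-\delta\bigl(\eta+\ln(1/u)\bigr),\\\alpha'&=\eta\mu u,&\beta'&=1-\mu+\mu u-\delta-(1-\mu)\beta.\end{aligned}$$
*If $\beta'\ge0$, $\beta+\beta'\ge0$, and $\alpha\beta\le(1-\alpha)\beta'$, then this tuple is achievable.*

*Proof.* The standing assumptions of this subsection hold. By Theorem 4, it suffices to show that the continuous function
$$\Phi(z)=\beta'+(1-z)(\beta-W(z))$$
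is non-negative on $[0,1]$.

Let $z_1=\alpha'/(1-\alpha)$. On $[0,z_1]$ we have $W=0$, so $\Phi\ge0$ there by hypothesis. Since $\tau(\mu)=u<1$, we have $z_1<\mu$.

For $z>z_1$, we have $z\tau(z)=\alpha z+\alpha'$. Evaluating the integral defining $W$ gives
$$\Phi(z)=\beta'+(1-z)(\beta-1)-\alpha z-\alpha'+\psi(z),\qquad\psi(z)=\tau(z)^z.$$
Put $T(z)=\ln(1/\tau(z))$ and $\theta(z)=\alpha'/(\alpha z+\alpha')$. Then $T'=\theta/z$ and $\theta'=-\theta(1-\theta)/z$, and hence
$$\psi'=-(T+\theta)\psi,\qquad\Phi''=\psi''=\bigl((T+\theta)^2-\theta^2/z\bigr)\psi.$$
Because $\psi(\mu)=u^\mu=\delta$ and $\theta(\mu)=\eta$, the definitions of $\beta'$ and $\beta$ say exactly that $\Phi(\mu)=\Phi'(\mu)=0$.

If $\alpha'=0$, then $\Phi$ is convex, and we are done. Otherwise, $\Phi''$ has the sign of $1+T/\theta-z^{-1/2}$, which is strictly increasing. Hence there is $z_2\in[z_1,1]$ such that $\Phi$ is strictly concave on $[z_1,z_2]$ and convex on $[z_2,1]$.

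If $\mu\le z_2$, strict concavity would give $\Phi(z_1)<0$, a contradiction. Thus $\mu>z_2$, and convexity gives $\Phi\ge0$ on $[z_2,1]$. Finally, $\Phi$ is non-negative at $z_1$ and $z_2$, so concavity gives $\Phi\ge0$ between them. ∎

### 3.3 Algorithm with the optimal ratio

Let
$$\Lambda(s)=2s\ln(1/s)-(1-s).$$
This function is strictly concave, with $\Lambda(0+)=-1$, $\Lambda(1/3)>0$, and $\Lambda(1)=0$. It therefore has a unique root $c_0$ in $(0,1)$. We have $c_0<1/3$, and $\Lambda<0$ on $(0,c_0)$. The inequality $2\ln(1/s)\le1/s-s$ gives
$$0\le\Lambda(s)\le s(1-s)\qquad\text{for }c_0\le s\le1.\tag{8}$$

We begin with boxes near the corner.

**Lemma 6.** *If $c<c_0$, then some achievable tuple satisfies (4) and has $\alpha+\beta=L(\mu)$ for some $\mu\in(0,1/2)$.*

*Proof.* For $\mu\in(0,1/2]$, take $s=p+\mu w$ and $\eta=p/s$ in Lemma 5. Then $\alpha=\mu w\delta$ and $\alpha'=\mu p\delta=\alpha p/w$.

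Consider the continuous function of $\mu$ given by
$$\alpha+\beta-L(\mu)=1-\delta\bigl(\eta+\ln(1/u)\bigr)-L(\mu).$$
At $\mu=1/2$, it equals $-\Lambda(c)>0$. As $\mu\to0$, we have $\delta\to1$ and $L(\mu)\to0$, so it tends to $\ln p<0$ (to $-\infty$ if $p=0$). Fix $\mu\in(0,1/2)$ at which it vanishes.

Let $Q=1-\mu+\mu u-\delta$. Since $\delta=u^\mu$ and $u<1$, the weighted AM–GM inequality gives $Q>0$. Then
$$\beta=L(\mu)-\mu w\delta=\frac{wQ}{1-s},\qquad\beta'=Q-(1-\mu)\beta=\frac{(1-q)Q}{1-s}.$$
Thus (4) holds, and $\beta,\beta'\ge0$.

It remains to check the last hypothesis of Lemma 5. We have $w\le q\le2c<2/3$ and $\alpha\le w/2<1/3$. Hence $\alpha/(1-\alpha)\le1/2\le(1-q)/w$, which gives $\alpha\beta\le(1-\alpha)\beta'$. ∎

For central boxes, we use a mixture of four tuples.

**Lemma 7.** *If $c_0\le c\le1/2$, then some achievable tuple satisfies (4) and has $\alpha+\beta=w/2$.*

*Proof.* Take $\mu=1/2$ in Lemma 5. As $\eta$ varies, $\alpha$ ranges over $[0,s^2]$, and
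$$\alpha'=\frac{s^2-\alpha}2,\qquad\beta=\frac{1-s}s\,\alpha-\Lambda(s),\qquad\beta'=\frac{(1-s)^2-\beta}2.\tag{9}$$

Call a pair $(\alpha,\beta)$ *good* if $\bigl(\alpha,\frac{c^2-\alpha}2,\beta,\frac{(1-c)^2-\beta}2\bigr)$ is achievable. The good pairs form a convex set. We show that it contains the following four pairs.

1. $(c^2,(1-c)^2)$. This is Lemma 2.

2. $(c^2,\,c(1-c)-\Lambda(c))$. Use (9) with $s=c$ and $\alpha=c^2$. By (8), $0\le\beta\le c(1-c)$. The hypotheses of Lemma 5 follow from
$$\frac{\alpha\beta}{1-\alpha}\le\frac{c^3}{1+c}\le\frac c6<c\Bigl(\ln2-\frac12\Bigr)\le c\Bigl(\ln\frac1c-1+c\Bigr)=\beta'.$$

3. $(0,-\Lambda(c))$. Use (9) with $s=c$ and $\alpha=0$. Here $\beta'>0$ and $\alpha\beta=0$. Moreover, $2(\beta+\beta')=(1-c)^2-\Lambda(c)\ge0$ by (8) and $c\le1/2$.

4. $\bigl(0,\frac{1-c}c\Lambda(1-c)\bigr)$. Use (9) with $s=1-c$ and $\alpha=s\Lambda(s)/(1-s)$, which lies in $[0,s^2]$ by (8). Then $\beta=0$ and $\beta'=c^2/2$, so Lemma 5 applies. Mirroring the tuple gives the stated pair.

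The pair $(c^2,c(1-c))$ lies between the first two, and $(0,0)$ lies between the last two. Both are therefore good. Since $w\le2c$, so is
$$(\alpha,\beta)=\frac w{2c}\bigl(c^2,c(1-c)\bigr)=\Bigl(\frac{cw}2,\frac{(1-c)w}2\Bigr).$$
The corresponding tuple has $\alpha'=cp/2$ and $\beta'=(1-c)(1-q)/2$, so it satisfies (4). ∎

**Theorem 8.** *For every $0\le p<q\le1$ and $\epsilon\in(0,1)$, there is a randomized algorithm for (1) whose output has expected value at least $(\rho(p,q)-\epsilon)\mathrm{OPT}$. It uses $O(\epsilon^{-4}n\log D)$ oracle calls and arithmetic operations, and it queries only feasible points.*

Since $L(1/2)=w/2$, Lemmas 6 and 7 provide an achievable tuple satisfying (4) with $1-\alpha-\beta\ge\rho(p,q)$. It remains to turn the additive error in (3) into a multiplicative one. We do this in Appendix A.

## 4 Hardness

Fix integers $0\le A<B\le U$, and use them as the bounds in every coordinate. Let $p=A/U$ and $q=B/U$.

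### 4.1 Hard instances

Fix a rational $\mu\in(0,1/2]$ and $\kappa\in(0,1)$. Put
$$k=1/\mu\ge2,\qquad s=p+\mu w,\qquad a=\frac ws,\qquad b=\frac w{1-s}.$$
The exponent $k$ need not be an integer.

For $y\in[0,1]^2$, let $\bar y=\mu y_1+(1-\mu)y_2$. Define $\pi(y)=(\pi_1,\pi_2)$ by
$$\pi_1=\operatorname{median}\{y_1-(1-\mu)\kappa,\ \bar y,\ y_1+(1-\mu)\kappa\},\qquad\pi_2=\operatorname{median}\{y_2-\mu\kappa,\ \bar y,\ y_2+\mu\kappa\}.$$
Let $\phi(y)=\pi_1\pi_2^{k-1}$. If $|y_1-y_2|\le\kappa$, then $\pi(y)=(\bar y,\bar y)$, and so $\phi(y)=\bar y^k$.

Let $O\subseteq E$ have size $\mu n$. For $\mathbf x\in\{0,\dots,U\}^E$, let $r_e$ be $(B-\mathbf x(e))/(B-A)$ clipped to $[0,1]$. Let $y_1$ and $y_2$ be the averages of $r_e$ over $O$ and $E\setminus O$, respectively. Then $\bar y$ is the average over $E$ and does not depend on $O$. Define
$$f_O(\mathbf x)=1+b(\bar y-1+\mu)-\mu(a+b)\phi(y)-\sum_{e\in E}\frac{a\,(A-\mathbf x(e))_++b\,(\mathbf x(e)-B)_+}{n(B-A)}.\tag{10}$$

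**Lemma 9.** *The function $f_O$ is non-negative and DR-submodular on $\{0,\dots,U\}^E$.*

The proof is given in Appendix B.

### 4.2 Query lower bound

**Theorem 10.** *Fix $A,B,U$ as above and $\epsilon>0$. Every randomized $(\rho(p,q)+\epsilon)$-approximation algorithm for these instances makes $e^{\Omega(n)}$ oracle calls in the worst case, for infinitely many $n$.*

*Proof.* Choose a rational $\mu\in(0,1/2]$ with $1-L(\mu)\le\rho(p,q)+\epsilon/2$, and let $\mu n$ be an integer.

The feasible point that equals $B$ on $O$ and $A$ elsewhere has $y=(0,1)$ and $\phi(y)\le\kappa$. Hence the optimal value of $f_O$ is at least $1-(a+b)\kappa$.

Let $f_*$ be (10) with $\phi(y)$ replaced by $\bar y^k$. This function does not depend on $O$. On the feasible box, it equals
$$1+b(\bar y-1+\mu)-\mu(a+b)\bar y^k.$$
This is concave in $\bar y$ and is maximized when $\bar y^{k-1}=b/(a+b)=s$. Its maximum is
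$$1-b(1-\mu)\bigl(1-s^{\mu/(1-\mu)}\bigr)=1-L(\mu).$$

Now choose $O$ uniformly at random. At a fixed point $\mathbf x$, the functions $f_O$ and $f_*$ can differ only if $|y_1-y_2|>\kappa$, which implies $|y_1-\bar y|>\kappa/2$. By Hoeffding's inequality for sampling without replacement, this has probability at most $2e^{-\mu n\kappa^2/2}$.

Consider an algorithm with at most $e^{\mu n\kappa^2/4}$ calls. Fix its random bits and run it on $f_*$, stopping it at this bound and replacing a missing or infeasible output by $\mathbf A$. By the union bound, with probability $1-o(1)$ the two functions agree at all of its queries and at its output. In that event, the run on $f_O$ is identical, and its output has value at most $1-L(\mu)$.

Since $f_O\le1+b$, there is some $O$ for which the expected value of the output is at most $1-L(\mu)+o(1)$. For sufficiently small $\kappa$ and large $n$, the ratio is less than $\rho(p,q)+\epsilon$. ∎

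**Corollary 11.** *We have $\rho(p,q)\le1-w/2$, with equality if and only if $c_0\le c\le1-c_0$.*

*Proof.* Assume $c\le1/2$. Direct calculation gives
$$L(1/2)=\frac w2,\qquad L'(1/2)=\frac{w\,\Lambda(c)}{1-c}.$$
If $c<c_0$, the derivative is negative, so the maximum in (2) exceeds $w/2$.

If $c\ge c_0$, Lemma 7 and Appendix A give a $(1-w/2-\epsilon)$-approximation for every $\epsilon>0$. For rational $p$ and $q$, Theorem 10 then forces $L(\mu)\le w/2$ for all $\mu\in(0,1/2]$. This inequality extends to real $p$ and $q$ by continuity. ∎

## 5 Conclusions

We determined the optimal ratio for maximizing a non-negative DR-submodular function over a sub-box of its domain. For central boxes, the unavoidable loss is half of the relative width. Near a corner, it can be almost twice as large. Indeed, $L(\mu)\le w$ always holds, and taking $p=0$ and $\mu=(\ln(1/q))^{-1/2}$ in (2) shows that $1-\rho(0,q)=(1-o(1))q$ as $q\to0$.

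Two questions remain. Can $\rho(p,q)$ be attained exactly, or by a single pass over the coordinates? How much does room outside the box help when there is also a budget constraint?

## A Proof of Theorem 8

Take the tuple from Lemma 6 or 7. It satisfies (4) and $\alpha+\beta\le1$. The quantity $a(N)+b(N)$ can be much larger than $\mathrm{OPT}$, so we first fix a small random part of the solution.

Let $R$ and $R'$ be independent random subsets of $N$, each containing every element independently with probability $\epsilon$. Put
$$N_1=N\setminus(R\cup R'),\qquad Y=R\cup N_1,\qquad h_1(S)=h(R\cup S)\quad(S\subseteq N_1).$$
Run the algorithm for the tuple on $h_1$ with accuracy $\epsilon^2$, and return $R\cup S$, where $S$ is its output. This uses $O(m/\epsilon^4)$ calls. The hidden constant is absolute, because $|\beta|\le1$ in all our uses of Algorithm 1.

Let $a^1_i=h(i\mid R)_+$ and $b^1_i=(-h(i\mid Y-i))_+$ be the marginal bounds of $h_1$. By submodularity, $a_i^1\le a_i$ and $b_i^1\le b_i$.

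Deleting from $R$ the elements with $h(i\mid R-i)>0$, one at a time, shows that $\sum_{i\in R}h(i\mid R-i)_+\le h(R)$. Moreover, $h(i\mid R-i)$ is independent of the event $i\in R$. Therefore
$$\mathbf E\,a^1(N_1)\le\mathbf E\sum_{i\notin R}h(i\mid R)_+=\frac{1-\epsilon}\epsilon\,\mathbf E\sum_{i\in R}h(i\mid R-i)_+\le\frac{\mathrm{OPT}}\epsilon.$$
Similarly, adding to $Y$ the elements with negative marginal gain shows that $\sum_{i\notin Y}(-h(i\mid Y))_+\le h(Y)$. Conditioning on $R$ and arguing in the same way with $R'$ gives $\mathbf E\,b^1(N_1)\le\mathrm{OPT}/\epsilon$.

We also use the sampling lemma of Feige, Mirrokni, and Vondrák (2011): every submodular $g:2^N\to\mathbb R$ satisfies $\mathbf Eg(R)\ge(1-\epsilon)g(\emptyset)+\epsilon g(N)$. Applying it to $R$ and then to $R'$, and using non-negativity, we get for every $T\subseteq N$
$$\mathbf Eh_1(T\cap N_1)=\mathbf Eh\bigl(R\cup(T\setminus R')\bigr)\ge(1-\epsilon)^2h(T)\ge h(T)-2\epsilon\,\mathrm{OPT}.$$

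Let $O$ be optimal for $h$. Apply (3) to $h_1$ and $O\cap N_1$, and use the last inequality for $T=O,\emptyset,N$. The weights $1-\alpha-\beta$, $\alpha$, and $\beta$ are non-negative and sum to one, so
$$\mathbf Eh(R\cup S)\ge(1-\alpha-\beta-4\epsilon)\mathrm{OPT}+\bigl(\alpha h(\emptyset)-\alpha'a(N)\bigr)+\bigl(\beta h(N)-\beta'b(N)\bigr).$$
The last two terms are non-negative by (4) and Lemma 1. Replacing $\epsilon$ by $\epsilon/4$ completes the proof. ∎

## B Proof of Lemma 9

We first examine $\phi$. Each coordinate of $\pi$ is a median of non-decreasing functions of $y$, so $\pi$ is continuous and order-preserving. On each side of the strip $|y_1-y_2|\le\kappa$, it is a translation toward the diagonal by $\pm\kappa(1-\mu,-\mu)$. In all cases, $\pi(y)$ lies on the segment between $y$ and $(\bar y,\bar y)$. Hence $\pi(y)\in[0,1]^2$ and $\mu\pi_1+(1-\mu)\pi_2=\bar y$.

We claim that
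$$\nabla\phi(y)=\bigl(\pi_2^{k-1},\ (k-1)\pi_1\pi_2^{k-2}\bigr).$$
Outside the strip, this holds because $\pi$ is a translation. Inside it, $\phi=\bar y^k$ has gradient $(\bar y^{k-1},(k-1)\bar y^{k-1})$, which is the same expression. The expression is continuous because $k\ge2$, so $\phi$ is continuously differentiable.

**DR-submodularity.** Consider the scaled marginal gain $n(B-A)f_O(\chi_e\mid\mathbf x)$. It equals $a$ if $\mathbf x(e)<A$, and $-b$ if $\mathbf x(e)\ge B$. If $A\le\mathbf x(e)<B$, it is the average along the step of
$$-b+(a+b)\pi_2^{k-1}\quad(e\in O),\qquad\qquad-b+(a+b)\pi_1\pi_2^{k-2}\quad(e\notin O).$$
Both expressions lie in $[-b,a]$ and are non-decreasing in $y$. Since $y$ is non-increasing in $\mathbf x$, every marginal gain is non-increasing in $\mathbf x$.

**Non-negativity.** The weighted AM–GM inequality gives $\phi(y)=(\pi_1^\mu\pi_2^{1-\mu})^k\le\bar y^k\le\bar y$. The first three terms of (10) therefore sum to at least
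$$\bar y(1-\mu a)+(1-\bar y)\bigl(1-(1-\mu)b\bigr)=\bar y\,\frac{ap}w+(1-\bar y)\,\frac{b(1-q)}w.\tag{11}$$
For every $e$, we have
$$\frac{(A-\mathbf x(e))_+}{B-A}\le r_e\,\frac pw,\qquad\frac{(\mathbf x(e)-B)_+}{B-A}\le(1-r_e)\,\frac{1-q}w.$$
Averaging over $e$ shows that the sum subtracted in (10) is at most (11). Hence $f_O\ge0$. ∎
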